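# Integrality gaps of quadratic linear ordering relaxations for minimum linear arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact methods for the quadratic linear ordering problem rest on linear and semidefinite relaxations, usually strengthened by triangle inequalities. We study their worst-case quality for the minimum linear arrangement objective with nonnegative weights on $n$ items. Our main tool is one explicit formula that turns a distance on the items into a fractional ordering. It maps metrics to points satisfying all triangle inequalities, squared Euclidean distances to points satisfying the semidefinite constraint, and $\ell_1$-metrics into the polytope itself. Together with known rounding theorems, it shows that the integrality gap is $\Theta(n)$ for the standard linearization, $\Theta(\sqrt n)$ for the semidefinite relaxation without triangle inequalities, and $\Theta(\log n)$ for the linear relaxation with them. The last order does not change if all valid inequalities on any fixed number of items are added. For the semidefinite relaxation with triangle inequalities, the gap is at least a constant times the Goemans–Linial gap for uniform sparsest cut on $n^{1/5}$ vertices. It stays unbounded if all valid inequalities on any fixed number of items are added.

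**Keywords** Linear ordering · Triangle inequalities · Semidefinite programming · Integrality gap · Minimum linear arrangement · Metric embeddings

**Mathematics Subject Classification** 90C22 · 90C27 · 90C57 · 68W25

## 1 Introduction

Let $[n]:=\{1,\dots,n\}$ be a set of items to be ranked by a permutation $\pi$. The *quadratic linear ordering problem* (QLOP) asks for a permutation that optimizes a quadratic function of the decisions "$i$ precedes $j$". A central example is the *minimum linear arrangement problem* (MinLA), where weights $c_{ij}\ge0$ are given and $\sum_{i<j}c_{ij}|\pi(i)-\pi(j)|$ is minimized.

MinLA is the unit-length case of single-row facility layout. Both problems have been attacked with linear [1, 2] and semidefinite [3, 4, 5] relaxations in products of ordering variables, and the reported bounds are often very close to the optimum. The same model is used for crossing minimization [6] and for cutwidth [7].

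Polyhedral work has concentrated on which constraints are irredundant. Buchheim, Wiegele and Zheng [6] found the equations of the polytope $P^n_{\rm QLO}$, DeVries [8] described it for $n\le4$, and Mallach [9] identified all triangle inequalities that define facets. These results do not tell how good the resulting bounds are. How much do the triangle inequalities gain? Can semidefiniteness replace them? Would the facets on five, six or a hundred items give a bound within a constant factor of the optimum?

In this paper, we answer these questions for MinLA. The main result is Theorem 4, which lifts any distance $\rho$ on the items to a fractional ordering. In it, the "probability" that the decisions "$i$ precedes $j$" and "$k$ precedes $\ell$" disagree is

$$\frac{\rho_{ik}+\rho_{j\ell}}{\rho_{ik}+\rho_{j\ell}+\rho_{i\ell}+\rho_{jk}}.$$

This point always satisfies the equations of $P^n_{\rm QLO}$, and standard geometric properties of $\rho$ yield the other standard constraints. Table 1 lists the consequences.

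**Table 1** Worst-case ratio of the MinLA optimum to the relaxation bound, for nonnegative weights on at most $n$ items

| Inequalities added to the standard linearization | Linear relaxation | Semidefinite relaxation |
|---|---|---|
| None | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| All triangle inequalities | $\Theta(\log n)$ | $\Omega(\alpha(n^{1/5}))$ and $O(\sqrt{\log n})$ |
| All valid inequalities on $r$ items, $r\ge4$ fixed | $\Theta(\log n)$ | unbounded |

Here $\alpha$ is the gap of the Goemans–Linial relaxation of uniform sparsest cut. Thus, up to a constant factor, the triangle inequalities achieve all that inequalities on a bounded number of items can achieve in a linear relaxation. The lifting and the lower bounds are the new contribution, while the upper bounds are short deductions from known rounding theorems. We do not determine the exact order of the two lower entries in the right column.

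Section 2 defines the relaxations and reviews earlier results. Section 3 collects auxiliary facts. The lifting and the gaps are the subject of Sect. 4, and Sect. 5 concludes.

## 2 Related work

We use $\pm1$ variables. For an ordered pair $e=(i,j)$ of distinct items, let $\bar e:=(j,i)$. Put $s_e(\pi):=1$ if $\pi(i)<\pi(j)$, and $s_e(\pi):=-1$ otherwise. A *point* is a pair $(z,Z)$ of a vector and a matrix, indexed by ordered pairs, with

$$z_{\bar e}=-z_e,\qquad Z_{ef}=Z_{fe}=-Z_{e\bar f},\qquad Z_{ee}=1.$$

The polytope $P^n_{\rm QLO}$ is the convex hull of the points $(s(\pi),s(\pi)s(\pi)^T)$. The variables of [9] are $x_e=(1+z_e)/2$ and $y_{ef}=(1+z_e+z_f+Z_{ef})/4$. We abbreviate

$$\delta_{ef}:=\frac{1-Z_{ef}}2,\qquad b_k(i,j):=\delta_{(k,i),(k,j)}.$$

For a permutation, $b_k(i,j)$ indicates whether $k$ lies between $i$ and $j$. The equations of [6], the standard linearization, the triangle inequalities and the semidefinite constraint are, in this order,

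$$b_i(j,k)+b_j(i,k)+b_k(i,j)=1\quad\text{for all distinct } i,j,k,\tag{1}$$

$$1+z_e+z_f+Z_{ef}\ge0\quad\text{for all } e,f,\tag{2}$$

$$\delta_{eg}\le\delta_{ef}+\delta_{fg}\quad\text{for all } e,f,g,\tag{3}$$

$$Z-zz^T\succeq0.\tag{4}$$

Since pairs may be reversed, (3) covers all four sign patterns considered in [9]. Inequalities (2) imply $0\le\delta_{ef}\le1$. We study the following relaxations.

- $\mathcal L$ is defined by (1) and (2).
- $\mathcal T$ is defined by (1), (2) and (3).
- $\mathcal S$ is defined by (1), (2) and (4).
- $\mathcal E_r$, for $r\ge4$, consists of the points whose restriction to every set of at most $r$ items lies in the quadratic linear ordering polytope of that set.

So $\mathcal E_r$ enforces every valid inequality whose variables involve at most $r$ items, and $\mathcal E_6\subseteq\mathcal T\subseteq\mathcal L$. The MinLA objective is

$$\sum_{i<j}c_{ij}D_{ij},\qquad D_{ij}:=1+\sum_{k\ne i,j}b_k(i,j).\tag{5}$$

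Let $\mathrm{OPT}(c)$ be its minimum over permutations. For a relaxation $\mathcal R$, the *integrality gap* $\Gamma_{\mathcal R}(n)$ is the supremum of $\mathrm{OPT}(c)$ divided by the minimum of (5) over $\mathcal R$, taken over nonzero $c\ge0$ on at most $n$ items.

Gaps have been studied extensively for smaller relaxations with one distance variable per pair of items. Expanders give logarithmic gaps for linear relaxations of this kind [10]. Devanur, Khot, Saket and Vishnoi [11] obtained gaps of order $\log\log n$ for semidefinite relaxations of uniform sparsest cut and MinLA, and Kane and Meka [12] improved the former. These solutions do not supply a matrix $Z$, which has $\Theta(n^4)$ entries and must satisfy (1) exactly.

For constraints on $r$ items, the closest precedent is due to Charikar, Makarychev and Makarychev [13, 14]. They constructed metrics whose $r$-point subsets embed isometrically in $\ell_1$ while the whole needs distortion $\Omega(\log n/(\log r+\log\log n))$, and they derived Sherali–Adams gaps for cut and ordering problems. Khot and Saket [15] and Raghavendra and Steurer [16] combined such local constraints with semidefiniteness of a matrix indexed by single vertices. Bonnet [17] has recently proved hardness of approximation for MinLA and related parameters. Our bounds need no complexity assumption.

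We use the following three published theorems.

**Theorem 1** (Rao and Richa [18]) *Let $d$ be a metric on $[n]$ with $\sum_{j\in U}d_{ij}\ge(|U|^2-1)/4$ for all $U\subseteq[n]$ and $i\in U$. Then $\mathrm{OPT}(c)\le O(\log n)\sum_{i<j}c_{ij}d_{ij}$ for all $c\ge0$.*

**Theorem 2** (Min UnCut rounding, Agarwal, Charikar, Makarychev and Makarychev [19]) *Let $Z\succeq0$ be the matrix of a point satisfying (3), and let $w_{ef}\ge0$. There are signs $s_e=-s_{\bar e}$ with $\sum_{s_e\ne s_f}w_{ef}\le O(\sqrt{\log n})\sum w_{ef}\delta_{ef}$.*

The third is the Majority Is Stablest theorem for low-degree influences, combined with the noise sensitivity of Gaussian half-spaces. Call $(x,y)$ an *$\varepsilon$-noisy pair* if $x$ is uniform in $\{\pm1\}^N$ and $y$ arises from $x$ by flipping each coordinate independently with probability $\varepsilon$.

**Theorem 3** (Mossel, O'Donnell and Oleszkiewicz [20]) *There is $\gamma>0$ such that for each $\varepsilon\in(0,\frac12)$ there are $d$ and $\tau>0$ with the following property. If $\varphi:\{\pm1\}^N\to\{0,1\}$ has mean in $[\frac14,\frac34]$ and its Fourier coefficients satisfy $\sum_{J\ni p,\,|J|\le d}\hat\varphi(J)^2\le\tau$ for every coordinate $p$, then $\Pr[\varphi(x)\ne\varphi(y)]\ge\gamma\sqrt\varepsilon$ for an $\varepsilon$-noisy pair.*

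## 3 Preparations

A *distance* is a symmetric matrix $\rho$ with zero diagonal and positive off-diagonal entries. It is of *negative type* if $\rho_{ij}=\|u_i-u_j\|^2$ for some Euclidean vectors $u_i$. This does not require $\rho$ to be a metric.

A matrix $\rho$ is *$\ell_1$-embeddable* if $\rho_{ij}=a\Pr[\xi_i\ne\xi_j]$ for some $a\ge0$ and some random sign vector $\xi$. These matrices form a convex cone, and $\ell_1$-embeddable distances are metrics of negative type [21]. A distance is *$r$-locally $\ell_1$-embeddable* if all its restrictions to at most $r$ items are $\ell_1$-embeddable.

Small errors can be absorbed by adding a constant to all distances, a device also used in [13].

**Lemma 1** *Let $\sigma$ be $\ell_1$-embeddable on at most $r$ items and let $\theta>0$. A distance $\rho$ with $|\rho_{ij}-\theta-\sigma_{ij}|\le2\theta/r^2$ for all $i\ne j$ is $\ell_1$-embeddable.*

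*Proof* Let $\Delta$ be the distance with all off-diagonal entries one, and let $E^{ij}$ be the symmetric indicator matrix of $\{i,j\}$. Independent uniform signs show that $\Delta$ is $\ell_1$-embeddable. Setting $\xi_j:=\mp\xi_i$ instead shows the same for $\Delta\pm E^{ij}$. The errors $a_{ij}:=\rho_{ij}-\theta-\sigma_{ij}$ satisfy $\sum_{i<j}|a_{ij}|\le\theta$, and

$$\rho=\sigma+\sum_{i<j}|a_{ij}|\bigl(\Delta+\operatorname{sign}(a_{ij})E^{ij}\bigr)+\Bigl(\theta-\sum_{i<j}|a_{ij}|\Bigr)\Delta.\qquad\square$$

Write $c(U)$ for the total weight of the pairs with exactly one item in $U$. Call $U$ *balanced* if $n/3\le|U|\le2n/3$, and let $B(c)$ be the minimum of $c(U)$ over balanced sets. The cost of a permutation is the sum of $c(U)$ over its prefixes, so

$$\mathrm{OPT}(c)=\Omega(nB(c)).\tag{6}$$

By an *expander* we mean one of the 6-regular Ramanujan graphs of Lubotzky, Phillips and Sarnak [22]. Their orders $h$ form an infinite sequence with bounded consecutive ratios, and their girth is $\Omega(\log h)$. Their second largest eigenvalue is at most $2\sqrt5$, so every set $U$ of at most $h/2$ vertices has at least $\frac34|U|$ outgoing edges. With unit edge weights, $B(c)\ge h/4$.

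Our semidefinite upper bounds need the following lemma. It was conjectured by Pelsmajer, Schaefer and Štefankovič and proved in [23], which also gives an $O(\sqrt{\log n})$-approximation for MinLA. We include a short proof, based on the pivot operation familiar from [24, 25].

**Lemma 2** *For $c\ge0$ and arbitrary signs $s_e=-s_{\bar e}$,*

$$\mathrm{OPT}(c)\le F(s):=\sum_{i<j}c_{ij}\bigl(1+|\{k\ne i,j: s_{ki}\ne s_{kj}\}|\bigr).$$

*Proof* View $s$ as a tournament, and put $X_k:=\{i\ne k:s_{ik}=1\}$ and $Y_k:=X_k\cup\{k\}$. Then $F(s)=\frac12\sum_k(c(X_k)+c(Y_k))$. Choose a minimizer $s$ of $F$ with as many strong components as possible, and suppose that a component $C$ has more than one item.

For $k\in C$, obtain $s^k$ by directing all arcs between $C\cap X_k$ and $C\setminus Y_k$ towards the latter set. This splits $C$. For $m\in C\cap X_k$, it replaces $X_m,Y_m$ by $X_m\cap X_k,\ Y_m\cap Y_k$. For $m\in C\setminus Y_k$, it replaces them by $X_m\cup X_k,\ Y_m\cup Y_k$. All other sets are unchanged.

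Hence each pair $\{k,m\}\subseteq C$ contributes to $2\sum_{k\in C}(F(s^k)-F(s))$ the amount

$$c(X_k\cap X_m)+c(X_k\cup X_m)-c(X_k)-c(X_m)$$

plus the same expression in $Y$. Both are nonpositive, as cut functions are submodular. So some $s^k$ is a minimizer with more components, a contradiction. Therefore $s$ is transitive and $F(s)$ is the cost of a permutation. $\square$

## 4 Lifting of distances and bounds on the integrality gaps

Let $\rho$ be a distance on $[n]$. For $e=(i,j)$ and $f=(k,\ell)$, put $R_{ef}:=\rho_{ik}+\rho_{j\ell}$. The *lift* $\Lambda(\rho)=(z,Z)$ is given by

$$z:=0,\qquad Z_{ef}:=\frac{R_{e\bar f}-R_{ef}}{R_{e\bar f}+R_{ef}}.\tag{7}$$

The denominator is at least $\rho_{ik}+\rho_{i\ell}>0$. Since $R_{ef}=R_{fe}=R_{\bar e\bar f}$ and $R_{ee}=0$, this is a point. It has

$$\delta_{ef}=\frac{R_{ef}}{R_{ef}+R_{e\bar f}},\qquad b_k(i,j)=\frac{\rho_{ij}}{\rho_{ij}+\rho_{ik}+\rho_{jk}}.\tag{8}$$

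For fixed $k$, the second expression is, up to scaling, the classical Steinhaus or biotope transform of $\rho$ [21]. Formula (7) joins these $n$ transforms in one matrix.

**Theorem 4** *Let $\rho$ be a distance on $[n]$.*

*(a) $\Lambda(\rho)\in\mathcal L$.*

*(b) If $\rho$ is a metric, then $\Lambda(\rho)\in\mathcal T$.*

*(c) If $\rho$ is of negative type, then $\Lambda(\rho)\in\mathcal S$.*

*(d) If $\rho$ is $\ell_1$-embeddable, then $\Lambda(\rho)\in P^n_{\rm QLO}$. If $\rho$ is $r$-locally $\ell_1$-embeddable, then $\Lambda(\rho)\in\mathcal E_r$.*

*Proof* (a) Equations (1) follow from (8). Inequalities (2) hold because $z=0$ and $|Z_{ef}|\le1$.

(b) If $\rho$ is a metric, then $R$ is a metric on ordered pairs. Using $R_{\bar g\bar f}=R_{fg}$, we get

$$R_{eg}\le R_{ef}+R_{fg},\qquad R_{e\bar f}\le R_{e\bar g}+R_{fg},\qquad R_{f\bar g}\le R_{ef}+R_{e\bar g}.$$

Consequently,

$$\delta_{eg}\le\frac{R_{ef}+R_{fg}}{R_{ef}+R_{fg}+R_{e\bar g}}\le\frac{R_{ef}}{R_{ef}+R_{e\bar f}}+\frac{R_{fg}}{R_{fg}+R_{f\bar g}}=\delta_{ef}+\delta_{fg}.$$

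(c) Let $\rho_{ij}=\|u_i-u_j\|^2$, and put $u_e^\pm:=u_i\pm u_j$ for $e=(i,j)$. Expanding the squares gives

$$R_{e\bar f}-R_{ef}=2\langle u_e^-,u_f^-\rangle,\qquad R_{e\bar f}+R_{ef}=\|u_e^-\|^2+\|u_f^-\|^2+\|u_e^+-u_f^+\|^2.$$

Therefore

$$Z_{ef}=2\int_0^\infty\Bigl\langle \exp(-t\|u_e^-\|^2)\,u_e^-,\ \exp(-t\|u_f^-\|^2)\,u_f^-\Bigr\rangle\,\exp\bigl(-t\|u_e^+-u_f^+\|^2\bigr)\,dt.$$

For each $t$, the integrand is the entrywise product of a Gram matrix and a Gaussian kernel matrix. Both are positive semidefinite, hence so are their entrywise product and $Z$.

(d) The lift is invariant under scaling, so let $\rho_{ij}=\Pr[\xi_i\ne\xi_j]$. After multiplying $\xi$ by an independent uniform sign, we have $\mathbb E\xi=0$. Take independent copies $\xi^1,\xi^2,\dots$ and give item $i$ the word

$$(\xi_i^1,\ \xi_i^1\xi_i^2,\ \xi_i^1\xi_i^2\xi_i^3,\ \dots).$$

The words are almost surely distinct. Let $\pi$ sort them lexicographically, with $+1$ before $-1$. In other words, $\pi$ sorts the sequences $(\xi_i^t)_t$ in reflected Gray code order. As in min-wise hashing [26], a pair is decided by the first sample that separates it. For $e=(i,j)$, this gives

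$$s_e(\pi)=\sum_{t\ge1}\frac{\xi_i^t-\xi_j^t}2\prod_{t'<t}\frac{\xi_i^{t'}+\xi_j^{t'}}2,$$

where almost surely exactly one term is nonzero. The $t$-th term has mean zero conditionally on all earlier samples. Hence $\mathbb Es_e=0$, and in $\mathbb E[s_es_f]$ only products of terms with equal $t$ remain.

Let $f=(k,\ell)$. From $\mathbb E[\xi_i\xi_k]=1-2\rho_{ik}$ we obtain

$$\mathbb E\frac{(\xi_i-\xi_j)(\xi_k-\xi_\ell)}4=\frac{R_{e\bar f}-R_{ef}}2,\qquad \mathbb E\frac{(\xi_i+\xi_j)(\xi_k+\xi_\ell)}4=1-\frac{R_{e\bar f}+R_{ef}}2.$$

The second quantity has absolute value less than one, since $\xi_i+\xi_j=0$ with positive probability. Summing the geometric series gives $\mathbb E[s_es_f]=Z_{ef}$. Thus $\Lambda(\rho)$ is a convex combination of vertices of $P^n_{\rm QLO}$. The local statement follows because lifting commutes with restriction to a subset of the items. $\square$

For weights $c$ and a distance $\rho$, define the *load* of item $k$ as

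$$\lambda_k:=\sum_{i<j}c_{ij}\frac{\rho_{ij}}{\rho_{ij}+\rho_{ik}+\rho_{jk}}.$$

The sum includes the pairs containing $k$, for which the fraction equals $\frac12$. By (8), the objective (5) has value $\sum_k\lambda_k$ at $\Lambda(\rho)$. With (6), we obtain the criterion used for all lower bounds below:

$$\Lambda(\rho)\in\mathcal R\quad\Longrightarrow\quad\Gamma_{\mathcal R}(n)=\Omega\Bigl(\frac{nB(c)}{\sum_k\lambda_k}\Bigr).\tag{9}$$

We begin with the two relaxations that omit the triangle inequalities.

**Theorem 5** *$\Gamma_{\mathcal L}(n)=\Theta(n)$ and $\Gamma_{\mathcal S}(n)=\Theta(\sqrt n)$. Both lower bounds hold for unweighted graphs of maximum degree six.*

*Proof* On $\mathcal L$ we have $D_{ij}\ge1$, so $\Gamma_{\mathcal L}(n)\le n-1$. Conversely, take a triangle-free expander of order $h$. Put $\rho_{ij}:=1/h$ on its edges and $\rho_{ij}:=1$ on all other pairs. No vertex is adjacent to both ends of an edge, so $\lambda_k\le3+3h\cdot\frac1h=6$. Theorem 4(a) and (9) give a gap of $\Omega(h)$.

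Next, let $(z,Z)\in\mathcal S$. Write $Z$ as the Gram matrix of unit vectors and round them with a random hyperplane [27]. This yields signs $s_e=-s_{\bar e}$ with

$$\Pr[s_e\ne s_f]=\tfrac2\pi\arcsin\sqrt{\delta_{ef}}\le\sqrt{\delta_{ef}}.$$

By the Cauchy–Schwarz inequality,

$$1+\sum_{k\ne i,j}\sqrt{b_k(i,j)}\le\sqrt{(n-1)D_{ij}}\le\sqrt{n-1}\,D_{ij}.$$

Lemma 2 now gives $\Gamma_{\mathcal S}(n)\le\sqrt{n-1}$.

For the matching lower bound, replace each edge of an expander of order $h$ by a path with $h$ edges. The new graph has $3h^2$ edges and $n=3h^2-2h$ vertices.

Let $U$ be balanced and let $W$ be its set of original vertices. By complementing, assume $|W|\le h/2$. If $p$ paths contain a cut edge, then $p\ge\frac34|W|$. At most $3|W|\le4p$ paths lie entirely in $U$. Thus $n/3\le5p(h+1)$, and $B(c)=\Omega(h)$.

Map the vertex at distance $t$ from $v$ on the path from $v$ to $w$ to $(h-t)\mathbf 1_v+t\mathbf 1_w\in\mathbb R^h$, where $\mathbf 1_v$ is a standard unit vector. Let $\rho$ be the squared Euclidean distance, and let $d$ be the graph distance. Edges have $\rho_{ij}=2$, and

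$$\rho_{ik}\ge\tfrac12\min\{d(i,k),h\}^2.$$

This is clear for two vertices on one path. For two paths with a common end, and vertices at distances $t,t'$ from that end, $\rho_{ik}\ge t^2+t'^2$. For disjoint paths, $\rho_{ik}\ge h^2$.

For fixed $k$ and $t<h$, at most ten edges have their nearer end at distance $t$ from $k$. Hence

$$\lambda_k\le3+\sum_{t=1}^{h-1}10\cdot\frac2{t^2}+3h^2\cdot\frac2{h^2}=O(1).$$

Theorem 4(c) and (9) give a gap of $\Omega(h)=\Omega(\sqrt n)$. $\square$

To treat $\mathcal E_r$, we need locally embeddable distances. Case (b) of the next lemma is a variant of the construction in [13]. Case (a) avoids its $\log\log n$ loss for fixed $r$, by slightly correlating distant pieces of a random partition.

**Lemma 3** *Let $H$ be a connected graph with graph distance $d$, and let $r\ge4$ and $m\ge2$ be integers. Suppose that*

*(a) $H$ has girth greater than $12rm$ and $\mu:=(2\ln r)/m<1$, or*

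*(b) $H$ has girth greater than $4m$ and $\mu:=(4\ln r+\ln m)/m<1$.*

*Then there is an $r$-locally $\ell_1$-embeddable distance $\rho$ on its vertices with $\rho_{ij}\le2\mu$ on edges and $\rho_{ij}\ge1$ whenever $d(i,j)\ge3m$.*

*Proof* Put $q:=1-\mu$.

(a) Let $a_t:=-m^{-2}$ for $m<t\le2m$, let $a_t:=m^{-2}$ for $2m<t\le3m$, and let $a_t:=0$ otherwise. For integers $d\ge0$, define

$$\kappa(d):=q^d\Bigl(1+\sum_{t\le d}(d-t+1)a_t\Bigr).$$

The bracket equals one for $d\le m$ and zero for $d\ge3m$. It is nonincreasing, because all partial sums of $(a_t)$ are nonpositive. So $\rho_{ij}:=1-\kappa(d(i,j))$ is a distance with the stated bounds. Given a set $U$ of at most $r$ vertices, it remains to construct random signs with $\mathbb E[\xi_i\xi_j]=\kappa(d(i,j))$ on $U$.

Join two members of $U$ if their distance is less than $3m$. Between different components, $\kappa$ vanishes. It therefore suffices to construct signs of mean zero for one component and to use independent signs for the others. A component lies in a ball of radius $3rm$. By the girth assumption, this ball is a tree whose distances agree with $d$.

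Delete each edge of the tree independently with probability $\mu$, and let $C_1,\dots,C_p$ be the remaining pieces that meet the component. Then $p\le r$. Put $\beta_t:=a_tq^t/\mu^2$, so that

$$|\beta_t|\le q^m/(\mu m)^2\le r^{-2}.$$

Draw $\zeta\in\{\pm1\}^p$ with probability

$$2^{-p}\Bigl(1+\sum_{v<w}\beta_{d(C_v,C_w)}\zeta_v\zeta_w\Bigr).$$

This is a probability distribution with $\mathbb E\zeta_v=0$ and $\mathbb E[\zeta_v\zeta_w]=\beta_{d(C_v,C_w)}$ for $v\ne w$. Give each vertex the sign of its piece.

Two vertices $i,j$ at distance $d$ share a piece with probability $q^d$. For $2\le t\le d$, their pieces have distance $t$ exactly when the first and last deleted edges on their path span $t$ edges. This has probability $(d-t+1)\mu^2q^{d-t}$. Since $\beta_1=0$,

$$\mathbb E[\xi_i\xi_j]=q^d+\sum_{t=2}^d(d-t+1)\mu^2q^{d-t}\beta_t=\kappa(d).$$

(b) Delete each edge of $H$ independently with probability $\mu$. By the girth assumption, two vertices are joined by at most one path of length at most $2m$. Write $i\sim j$ if $d(i,j)\le m$ and this path survives. For $i\ne j$, put $\rho_{ij}:=\mu+\Pr[i\not\sim j]$. The stated bounds hold.

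Let $|U|\le r$. The relation $\sim$ is transitive on $U$ unless the shortest path of some pair in $U$ at distance in $(m,2m]$ survives. That event has probability at most

$$\binom r2q^m\le\frac1{r^2m}\le\frac\mu{r^2}.$$

Partition $U$ into singletons on this event, and into the classes of $\sim$ otherwise. The separation probabilities $\sigma_{ij}$ are $\ell_1$-embeddable, as one sees by giving the classes independent uniform signs. Since $|\rho_{ij}-\mu-\sigma_{ij}|\le\mu/r^2$, Lemma 1 applies. $\square$

**Theorem 6** *$\Gamma_{\mathcal T}(n)=\Theta(\log n)$, and $\Gamma_{\mathcal E_r}(n)=\Theta(\log n)$ for every fixed $r\ge4$. Moreover, with absolute constants and for all $r\ge4$,*

$$\Gamma_{\mathcal E_r}(n)=\Omega\Bigl(\frac{\log n}{r\log r}\Bigr)\qquad\text{and}\qquad\Gamma_{\mathcal E_r}(n)=\Omega\Bigl(\frac{\log n}{\log r+\log\log n}\Bigr).$$

*The lower bounds hold for unweighted 6-regular graphs.*

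*Proof* Both $\mathcal T$ and $\mathcal E_r$ enforce $b_k(i,j)\le b_k(i,\ell)+b_k(\ell,j)$, a triangle inequality on four items. Summing over $k\notin\{i,j,\ell\}$ and using $0\le b\le1$ gives $D_{ij}\le D_{i\ell}+D_{\ell j}$. So $D$, with zero diagonal, is a metric. For $i\in U$ and $u:=|U|\ge2$, equations (1) yield

$$(u-1)\sum_{j\in U}D_{ij}\ \ge\sum_{\{j,\ell\}\subseteq U}D_{j\ell}\ \ge\binom u2+\binom u3=\frac{(u+1)u(u-1)}6.$$

Hence Theorem 1 applies to $\frac32D$, which proves the upper bounds.

For the lower bounds, take an expander of order $h$ and a small absolute constant $\varepsilon_0>0$. Apply Lemma 3(a) with $m=\lfloor\varepsilon_0(\log h)/r\rfloor$, or Lemma 3(b) with $m=\lfloor\varepsilon_0\log h\rfloor$. We choose $\varepsilon_0$ so that the girth conditions hold and $6^{3m}\le\sqrt h$. If $m<2$ or $\mu\ge1$, the respective claim is trivial, since every gap is at least one.

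At most $6^{3m+2}$ edges have an end within distance $3m$ of a given vertex $k$. Every other edge contributes at most $\mu$ to $\lambda_k$. Thus

$$\lambda_k\le36\sqrt h+3h\mu=O(h\mu).$$

Theorem 4(d) and (9) give a gap of $\Omega(1/\mu)$, which yields both estimates. The lower bound for $\mathcal T$ follows from $\mathcal E_6\subseteq\mathcal T$. $\square$

In particular, $\mathcal E_r$ can have a bounded gap only if $r=n^{\Omega(1)}$.

We now combine triangle inequalities and semidefiniteness. For weights $c\ge0$ on $h$ vertices, let

$$\Phi(c):=\min_{0<|U|<h}\frac{c(U)}{|U|(h-|U|)}.$$

The Goemans–Linial gap $\alpha(h)$ for uniform sparsest cut is the supremum of

$$\Phi(c)\,\frac{\sum_{v<w}\rho_{vw}}{\sum_{v<w}c_{vw}\rho_{vw}}$$

over nonzero $c\ge0$ and metrics $\rho$ of negative type on at most $h$ vertices. Kane and Meka [12] gave an infinite family with gap $\exp(\Omega(\sqrt{\log\log h}))$. The next theorem transfers this bound, and any improvement of it.

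**Theorem 7** *$\Gamma_{\mathcal S\cap\mathcal T}(h^5)=\Omega(\alpha(h))$ and $\Gamma_{\mathcal S\cap\mathcal T}(n)=O(\sqrt{\log n})$.*

*Proof* For the upper bound, apply Theorem 2 with weight $c_{ij}$ on $((k,i),(k,j))$ for all $i<j$ and $k\ne i,j$, and then Lemma 2.

For the lower bound, take $c$ with $\Phi(c)>0$ and a metric $\rho$ of negative type on $h$ vertices. Scale them so that $\Phi(c)=h^{-2}$ and $\sum_{v<w}\rho_{vw}=h^2/2$. Their ratio is then $1/(2\varepsilon)$, where $\varepsilon:=\sum c_{vw}\rho_{vw}$. Reduce all weights larger than one to one. This preserves

$$c(U)\ge|U|(h-|U|)/h^2\ \text{ for all }U,\qquad\sum_{v<w}c_{vw}\rho_{vw}\le\varepsilon.\tag{10}$$

*Balls are small.* Fix $v$, and put $\varphi_w:=\rho_{vw}$ and $N_v:=\{w:\varphi_w\le\frac14\}$. By the triangle inequality, $\varphi$ has mean at least $\frac12$. Integrating the first inequality in (10) over the level sets of $\varphi$ gives

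$$\varepsilon\ge\sum_{i<j}c_{ij}|\varphi_i-\varphi_j|\ge\frac1{2h^2}\sum_{i\in N_v}\sum_j(\varphi_j-\varphi_i)\ge\frac{|N_v|}{8h}.$$

Hence $1\le|N_v|\le8\varepsilon h$.

*The instance.* Let $m:=h^2$. The items are the pairs $(v,p)$ of a vertex and a point of the grid $[m]^2$, so $n=hm^2=h^5$. Define weights $c'$ as follows. The items $(v,p)$ and $(w,p)$ are joined with weight $c_{vw}/m^2$. For grid neighbours $p,p'$, the items $(v,p)$ and $(v,p')$ are joined with weight $1/(hm)$. All other weights are zero. Put

$$\rho'_{(v,p),(w,p')}:=\rho_{vw}+\frac\varepsilon m\|p-p'\|_1.$$

This is a metric of negative type, so $\Lambda(\rho')\in\mathcal S\cap\mathcal T$ by Theorem 4. The total weight is at most $3h^2$, and $\sum c'\rho'\le3\varepsilon$.

*Balanced cuts.* The indicator function of a balanced set has variance at least $\frac29$. By the Efron–Stein inequality, this variance is at most the sum of the expected variances along the coordinates $v,p_1,p_2$. By (10), the term for $v$ is at most the weight of the cut pairs of the first kind. Each nonconstant grid line contributes at most $1/(4hm)$ to the other two terms, and contains a cut pair of weight $1/(hm)$. Thus $B(c')\ge\frac29$.

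*The value of the lift.* For distinct items $x=(v,p)$ and $y$, we have

$$D_{xy}=\sum_k\frac{\rho'_{xy}}{\rho'_{xy}+\rho'_{xk}+\rho'_{yk}}.$$

Split the items $k=(w,p')$ into three groups. Those with $p'=p$ contribute at most $h$. Those with $w\notin N_v$ contribute at most $4n\rho'_{xy}$. The others contribute at most

$$\rho'_{xy}\cdot8\varepsilon h\sum_{p'\ne p}\frac m{\varepsilon\|p-p'\|_1}\le64n\rho'_{xy},$$

because at most $4t$ grid points have distance $t$ from $p$, and $t\le2m$. So (5) is at most $3h^3+204\varepsilon n=O(\varepsilon n)$, where we used $\varepsilon\ge1/(8h)$. By (9), the gap is $\Omega(1/\varepsilon)$. $\square$

It remains to add all inequalities on $r$ items to the semidefinite relaxation. We use the cube modulo cyclic shifts, as in [11], and obtain local embeddability from high tensor powers, in the spirit of [15, 16].

**Theorem 8** *For every fixed $r\ge4$, $\Gamma_{\mathcal S\cap\mathcal E_r}(n)\to\infty$ as $n\to\infty$.*

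*Proof* Fix $\varepsilon\in(0,\frac12)$ and put $\eta:=\varepsilon/r^2$. Choose an even $t\ge8$ with $t=O(r\log(r/\varepsilon))$ and

$$\tfrac32\bigl(\tfrac34\bigr)^{(t-8)/8}+\bigl(1-\tfrac1{50r}\bigr)^t\le\eta.\tag{11}$$

Let $N$ be a large prime. Terms $o(1)$ refer to $N\to\infty$ with $r,\varepsilon,t$ fixed.

*The items.* On $\{\pm1\}^N$, write $\langle x,y\rangle:=\frac1N\sum_px_py_p$, and let $x^{(s)}$ be the cyclic shift of $x$ by $s\in\mathbb Z_N$. Call $x$ *good* if $|\langle x,x^{(s)}\rangle|\le N^{-1/3}$ for all $s\ne0$. For uniform $x$ and $s\ne0$, any $N-1$ of the products $x_px_{p+s}$ are independent uniform signs. By Hoeffding's inequality, a fraction $1-o(1)$ of all vectors is therefore good. The items are the shift orbits of good vectors. Each has $N$ elements, and we denote it by any of them.

*The distance.* For good $x,y$, define

$$K(x,y):=\sum_s\langle x,y^{(s)}\rangle^t,\qquad M(x,y):=\max_s|\langle x,y^{(s)}\rangle|.$$

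Both are unchanged by shifting or negating an argument. The matrix $K$ is a positive multiple of the Gram matrix of the tensors $\sum_s(x^{(s)})^{\otimes t}$. Hence

$$\rho_{xy}:=\varepsilon+\tfrac12K(x,x)+\tfrac12K(y,y)-K(x,y)$$

for distinct items defines a distance of negative type.

The unit vectors $(y^{(s)})^{\otimes4}$ have pairwise inner products in $[0,N^{-4/3}]$, so their Gram matrix has norm at most $\frac32$. Therefore $\sum_s\langle x,y^{(s)}\rangle^8\le\frac32$. All terms of this sum except a largest one are at most $\frac34$, and so

$$0\le K(x,y)-M(x,y)^t\le\tfrac32\bigl(\tfrac34\bigr)^{(t-8)/8}.\tag{12}$$

*Local embeddability.* In a set $U$ of at most $r$ items, join $x$ and $y$ if $M(x,y)\ge1-\frac1{50r}$. Along a spanning tree of each component, shift and negate the representatives so that $\langle x,y\rangle\ge1-\frac1{50r}$ on tree edges. As $1-\langle\cdot,\cdot\rangle$ is a metric on the cube, any two representatives in a component have $\langle x,y\rangle\ge0.98$. Since $0.98^8>\frac34$, they satisfy $\langle x,y\rangle=M(x,y)$.

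Draw independent uniform coordinates $p_1,\dots,p_t$. Let $\xi_x$ be $x_{p_1}\cdots x_{p_t}$ times a uniform sign drawn independently for each component. Then $\mathbb E[\xi_x\xi_y]$ equals $M(x,y)^t$ within components and zero between them. By (11) and (12), it differs from $K(x,y)$ by at most $\eta$ for all $x,y\in U$. Lemma 1 applies with $\sigma_{xy}=1-\mathbb E[\xi_x\xi_y]$ and $\theta=\varepsilon$. By Theorem 4, $\Lambda(\rho)\in\mathcal S\cap\mathcal E_r$.

*The weights.* Give two distinct items the probability that they are, in either order, the orbits of an $\varepsilon$-noisy pair. Let $\varphi$ be the indicator function of the union of a balanced set of items. Its mean lies in $[\frac14,\frac34]$ for large $N$. The $N$ sums in Theorem 3 add up to at most $d$, and they are equal by shift invariance. So each is at most $d/N$, and Theorem 3 gives

$$B(c)\ge\gamma\sqrt\varepsilon-o(1).$$

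*The loads.* We have $\rho_{xy}\le2\varepsilon+1-\langle x,y\rangle^t\le2\varepsilon+t(1-\langle x,y\rangle)$, and hence $\sum c\rho\le2\varepsilon(t+1)$. For a fixed item $k$, Hoeffding's inequality gives $\Pr_x[M(x,k)>\frac12]=o(1)$, uniformly in $k$. All other good $x$ have $\rho_{xk}\ge\varepsilon+1-2^{-t}-\eta\ge\frac12$. Thus

$$\lambda_k\le4\varepsilon(t+1)+o(1).$$

For large $N$, (9) yields a gap of $\Omega\bigl(1/(\sqrt\varepsilon\,r\log(r/\varepsilon))\bigr)$. This tends to infinity as $\varepsilon\to0$, and $\Gamma$ is nondecreasing in $n$. $\square$

The same points bear on cutwidth. Following [7], relax it by minimizing over $\mathcal R$ the maximum over $k$ of

$$\sum_{i<j,\ k\notin\{i,j\}}c_{ij}b_k(i,j)+\sum_{j\ne k}c_{kj}\frac{1+z_{kj}}2.$$

**Corollary 1** *The lower bounds of Theorems 5, 6 and 8 also hold for the corresponding relaxations of cutwidth, with edge weights in the case of Theorem 8.*

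*Proof* At a lifted point, the displayed expression equals $\lambda_k$, while the cutwidth is at least $B(c)$. The three proofs bound every single load. $\square$

## 5 Conclusion

We gave one formula that lifts metrics, distances of negative type and $\ell_1$-metrics to the triangle relaxation, the semidefinite relaxation and the quadratic linear ordering polytope, respectively. For minimum linear arrangement, it shows that triangle inequalities reduce the gap of the linear relaxation from $\Theta(n)$ to $\Theta(\log n)$, whereas semidefiniteness alone reaches only $\Theta(\sqrt n)$. Further facets on a fixed number of items improve the linear relaxation by at most a constant factor in the worst case, and they leave the semidefinite gap unbounded. These statements are asymptotic and do not conflict with the small gaps observed on benchmark instances. The exact order of the gap of $\mathcal S\cap\mathcal T$ is not settled here.
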